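# Finite active memory utilisation and the Markov marginal of a continuous time process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spinney and Lizier measure the memory used by a continuous time process by comparing it with its *Markov marginal*, a process that moves in the same way but continually forgets its past. They construct this object for jump and linear diffusion models. We ask whether finiteness of the memory measure itself forces the Markov marginal to exist, and prove that it does, on any Polish state space and with no assumption on the paths or dynamics. If the memory utilisation summed over a time grid is bounded uniformly in the grid, then forgetting on ever finer grids converges in total variation to a Markov law $Q$. The law $P$ of the process then satisfies $D(P\|R)=D(P\|Q)+D(Q\|R)$ for every Markov law $R$. For stationary processes that are continuous in probability, the memory utilisation rate always exists in $[0,\infty]$. When it is finite, we identify the generator of $Q$ and show that sampled pathwise memory converges in $L^1$, as does pathwise transfer entropy of finite rate. An arbitrarily slow divergence of the rate can destroy the convergence to a Markov marginal.

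## I. Introduction

Information dynamics divides the predictability of a process into storage and transfer [1,2]. Building on a continuous time treatment of transfer entropy [3], Spinney and Lizier [4] isolated the part of storage that can have a rate, the *active memory utilisation*. It has since been estimated from spike trains [5]. Its pathwise form is a log Radon–Nikodym derivative of the process with respect to its *Markov marginal*, which is specified formally as the limit of the products $\prod_i p(x_{i+1}|x_i)$. In the examples of Ref. [4] this limit is found by averaging a jump rate or a drift.

A general process has no jump rate or drift to average. Its mean memory utilisation still makes sense, being a sum of conditional mutual informations. This suggests reversing the order of the definitions: *if the memory utilisation is finite, must there be a Markov process against which it is being measured?*

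Earlier constructions of such Markov processes are of three kinds.

The first starts from an Itô process and averages its coefficients [6,7]. For diffusions, Girsanov's theorem shows that the result is a relative entropy projection and, under regularity assumptions, gives a Pythagorean identity [8,9]. This is the closest precedent for our main theorem.

The second, due to Boubel and Juillet [10], makes the process forget at finitely many times and takes a weak limit. They treat quantile processes, Ley [11] treats Gaussian processes and shows that the limit need not be unique, and Pitcho [12] studies the operation on continuous paths.

The third observes that forgetting lowers relative entropy to a Markov reference, so that entropy minimisers with prescribed marginals are Markov [13,14]. Such a minimiser depends on the reference and on the one-time marginals alone, and is in general a different object from the Markov marginal.

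We show that one information-theoretic condition makes the second construction converge in total variation, and gives it the projection properties of the first against every Markov reference. No stochastic calculus is needed.

Sections II and III set out the quantities on a grid and the difficulty in passing to the limit. Section IV contains the main theorem. Section V treats rates and pathwise quantities for stationary processes. Sections VI and VII apply the results to the elusive information and to the models of Ref. [4]. The longer derivations are in the appendices.

## II. Memory utilisation on a time grid

Let $X=(X_t)_{t\in J}$, $J=[a,b]$, take values in a Polish space. Its law $P$ is taken on the product $\sigma$-field, and $P_S$ is the law of $X_S=(X_t)_{t\in S}$. A law is *Markov at $t$* if past and future are conditionally independent given $X_t$, and *Markov* if this holds at every $t$. Time homogeneity is not required. Unmarked expectations refer to $P$.

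We use the following standard properties of the relative entropy $D$ [15,16].

- It is jointly convex, and obeys the chain rule, data processing and Pinsker's inequality.
- It is lower semicontinuous under convergence in total variation, and under weak convergence on a Polish space.
- On the $\sigma$-field generated by an upward directed family of $\sigma$-fields, it is the supremum of its values on that family. So is a conditional mutual information with fixed conditioning variable. If $P\ll R$, the corresponding log densities converge in $P$-probability.
- For $F$ bounded above,
$$\mathbb E_pF\le D(p\|q)+\mathbb E_q[e^F-1].\tag{1}$$

A *grid* is a set $\pi=\{a=t_0<\dots<t_n=b\}$, with cells $J_i=[t_i,t_{i+1}]$. The memory utilisation accumulated on it is
$$M(\pi)=\sum_{i=0}^{n-1}I(X_{t_{i+1}};X_{t_0},\dots,X_{t_i}\mid X_{t_i}).\tag{2}$$
Let $p_i$ be the conditional law of $X_{t_{i+1}}$ given $X_{t_i}$. For a Markov chain $R_\pi$ on the grid with kernels $r_i$, the chain rule gives
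$$D(P_\pi\|R_\pi)=M(\pi)+D(P_a\|R_a)+\sum_iD(p_i\|r_i).\tag{3}$$
Divergences between kernels are always averaged over $P_{t_i}$. Thus $M(\pi)$ is the least relative entropy from the sampled process to a Markov chain.

## III. Passing to continuous time

### A. Forgetting at finitely many times

Define the total memory utilisation on $J$ by
$$M_J=\sup_\pi M(\pi).$$
Following Ref. [10], let $P^\pi$ be the law that agrees with $P$ on each cell and is Markov at each time of $\pi$. It is obtained by chaining the conditional laws of the cells given their left endpoints. On $\pi$ it is the chain with kernels $p_i$, so $M(\pi)=D(P_\pi\|P^\pi_\pi)$.

The Markov marginal should be the limit of $P^\pi$. A limit *under refinement* means a limit along the set of all grids, directed by inclusion.

Suppose $R$ is Markov at each time of $\pi$, and let $\rho\supseteq\pi$ be a grid. Applying Eq. (3) to the successive blocks $X_{\rho\cap(t_i,t_{i+1}]}$, each predicted from $X_{t_i}$, gives
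$$D(P_\rho\|R_\rho)=D(P_\rho\|P^\pi_\rho)+D(P^\pi_\rho\|R_\rho).\tag{4}$$
All three terms increase with $\rho$. Hence
$$D(P\|R)=D(P\|P^\pi)+D(P^\pi\|R).\tag{5}$$
This is the entropy reduction used in Refs. [13,14].

### B. An issue with the limit

The postulates of Ref. [4] ask for a comparison between equivalent measures. Equivalence to a Markov law is not enough to make the Markov marginal suitable for this.

Take $X_t=U+Ct+W_t$ on the circle $\mathbb R/\mathbb Z$, where $U$ is uniform, $C$ is standard Cauchy and $W$ is a Brownian motion, all independent. This process is stationary and has continuous paths. On bounded intervals it is equivalent to circular Brownian motion, being a mixture of equivalent laws.

Its transition kernel over a time $h$ is convolution with a Gaussian of variance $h$ and a Cauchy law of scale $h$. These kernels already form a semigroup. The finite-dimensional limit of $P^\pi$ is therefore Brownian motion plus a Cauchy *jump* process, whose law is singular with respect to $P$.

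## IV. Existence and characterisation of the Markov marginal

**Theorem 1.** *For every process on $J$ with values in a Polish space, $M_J=\inf_RD(P\|R)$, the infimum being over Markov laws. If $M_J<\infty$, the following hold.*

*(a) Under refinement, $P^\pi$ converges in total variation to a Markov law $Q$ with the one-time marginals of $P$. Moreover $D(P\|Q)=M_J$, and*
$$\varepsilon(\pi):=D(P^\pi\|Q)=\sum_iM_{J_i}\le M_J-M(\pi)\longrightarrow0.\tag{6}$$
*If $X$ has continuous, or càdlàg, paths, then $Q$ can be realised on such paths.*

*(b) For every Markov law $R$,*
$$D(P\|R)=D(P\|Q)+D(Q\|R).\tag{7}$$
*In particular, $Q$ is the unique minimiser.*

*(c) If $R$ is Markov and $P\ll R$, then $Q\ll R$. Hence $P$ is equivalent to some Markov law if and only if it is equivalent to $Q$.*

*(d) Let $A_{s,t}\ge0$ be measurable functions of $X_{[s,t]}$ such that $A_{s,u}=A_{s,t}+A_{t,u}$ holds $Q$-almost surely whenever $s<t<u$. Then $\mathbb E_QA_{a,b}=\mathbb E_PA_{a,b}$.*

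We call $Q$ the Markov marginal. Part (b) says that the error of any Markov model is the memory utilisation plus its error as a model of $Q$. Part (d) says, for example, that $Q$ reproduces the mean occupation times and the mean number of jumps of each type of a càdlàg process.

*Proof.* Equation (3) gives $D(P\|R)\ge M_J$ for Markov $R$. We may therefore assume that $M_J<\infty$.

(a) For $\rho\supseteq\pi$, data processing and Eq. (4) with $R=P^\rho$ give
$$M(\pi)\le D(P_\rho\|P_\rho^\pi)\le M(\rho).$$
So $M(\pi)$ increases to $M_J$ under refinement, and
$$M(\pi)\le D(P\|P^\pi)\le M_J.\tag{8}$$
Equation (5) with $R=P^\rho$ now yields $D(P^\pi\|P^\rho)\le M_J-M(\pi)$. By Pinsker's inequality $P^\pi$ is Cauchy in total variation, as in the classical construction of information projections [17,18]. Let $Q$ be the limit. It has the one-time marginals shared by all the $P^\pi$.

A law is Markov at $t$ exactly when, for every future event, the least mean square errors in predicting its indicator from $X_t$ and from $X_{[a,t]}$ agree. Predictors can be taken in $[0,1]$, so both errors are continuous in total variation. Since $P^\pi$ is Markov at $t$ once $t\in\pi$, the law $Q$ is Markov.

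Lower semicontinuity and Eq. (8) give $D(P\|Q)\le M_J$, so equality holds. The construction commutes with restriction to a subinterval, and therefore $D(P_{J_i}\|Q_{J_i})=M_{J_i}$. The laws $P^\pi$ and $Q$ are both Markov at the times of $\pi$ and have the same one-time marginals. The chain rule thus gives $D(P^\pi\|Q)=\sum_iD(P_{J_i}\|Q_{J_i})$. Together with Eqs. (5) and (8), this proves Eq. (6). In particular, the kernels $q_i$ of $Q$ satisfy
$$\sum_iD(p_i\|q_i)\le\varepsilon(\pi).\tag{9}$$

If the paths are continuous or càdlàg, each $P^\pi$ is a law on that path space, and the Cauchy argument can be run there.

(b) Passing to the limit in Eq. (5) gives $D(P\|R)\ge M_J+D(Q\|R)$. The reverse inequality requires showing that no entropy is lost on rare paths in this limit. This is done in Appendix A1.

(c) Write $f_S=dP_S/dR_S$. By the Markov property of $R$, the density $f_a\prod_if_{J_i}/f_{t_i}$, with $0/0=0$, defines a law that agrees with $P$ on each cell and is Markov at each $t_i$. This law is $P^\pi$. Thus $P^\pi\ll R$ for every $\pi$, and so $Q\ll R$. If also $R\ll P$, then $P\ll Q\ll R\ll P$.

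(d) Put $A=A_{a,b}$ and $A_i=A_{t_i,t_{i+1}}$. Both $P$ and $P^\pi$ are absolutely continuous with respect to $Q$, so
$$\mathbb E_{P^\pi}A=\sum_i\mathbb E_PA_i=\mathbb E_PA.$$
Convergence in total variation gives $\mathbb E_QA\le\mathbb E_PA$.

Conversely, for $\theta,K>0$, apply Eq. (1) on each cell with $F=\theta\min(A_i,K)$. This gives
$$\theta\,\mathbb E_P\min(A,K)\le\theta\sum_i\mathbb E_P\min(A_i,K)\le\varepsilon(\pi)+\frac{e^{\theta K}-1}{K}\,\mathbb E_QA.$$
Refine $\pi$, divide by $\theta$, let $\theta\to0$, and then let $K\to\infty$. ∎

## V. Rates and pathwise quantities for stationary processes

In this section $X$ and a source $Y$ are Polish valued processes on $\mathbb R$, jointly stationary and continuous in probability.

### A. The rate and the generator

Over one step $h$, the memory utilisation with a complete history and with a sampled history are
$$m(h)=I(X_h;X_{(-\infty,0]}\mid X_0),\qquad \hat m(h)=I(X_h;X_{-h},X_{-2h},\dots\mid X_0).$$
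Write $g(t)=M_{[0,t]}$. Let $\nu$ be the law of $X_0$, and put $p_hf(x)=\mathbb E[f(X_h)\mid X_0=x]$.

**Theorem 2.** *If $X$ is stationary and continuous in probability, the following limits exist and agree in $[0,\infty]$:*
$$\dot M_X:=\lim_{h\to0}\frac{m(h)}h=\lim_{h\to0}\frac{\hat m(h)}h=\sup_{h>0}\frac{m(h)}h=\lim_{t\to\infty}\frac{g(t)}t.\tag{10}$$
*Suppose $\dot M_X<\infty$.*

*(a) The Markov marginal is a stationary Markov law $Q$ on $\mathbb R$, and $g(h)=o(h)$. On each bounded interval, $P^\pi\to Q$ in total variation along every sequence of grids with vanishing mesh.*

*(b) Define $Lf=\lim_{h\to0}(p_hf-f)/h$ for those bounded $f$ for which the limit exists in $L^1(\nu)$. Then $L$ is densely defined, and its closure is the generator of the transition semigroup $(q_h)$ of $Q$ on $L^1(\nu)$.*

The operator $L$ is Nelson's mean forward derivative [19]. Finite memory thus guarantees that it generates a Markov process, although the $p_h$ need not form a semigroup.

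*Proof.* We include the source for later use. Put $Z=(X,Y)$ and
$$k(h)=I(X_h;Z_{(-\infty,0]}\mid X_0),\qquad\hat k(h)=I(X_h;Z_0,Z_{-h},\dots\mid X_0).$$
Let $\mathcal H_i$ be increasing $\sigma$-fields such that $X_{t_i}$ is $\mathcal H_i$-measurable. The chain rule gives
$$I(X_{t_n};\mathcal H_0\mid X_{t_0})\le\sum_iI(X_{t_{i+1}};\mathcal H_0\mid X_{t_0},\dots,X_{t_i})\le\sum_iI(X_{t_{i+1}};\mathcal H_i\mid X_{t_i}).\tag{11}$$

Fix $u>0$ and a finite set $F\subset(-\infty,0]$. Let $n=\lfloor u/h\rfloor$, and let $F_h$ be $F$ rounded down to $h\mathbb Z$. By Eq. (11),
$$n\hat k(h)\ge I(X_{nh};Z_{F_h}\mid X_0).$$
As $h\to0$, the pair $(X_{nh},Z_{F_h})$ tends to $(X_u,Z_F)$ in probability, while the conditioning variable stays fixed. The joint law of the three variables therefore converges weakly. So does the law in which the pair is made conditionally independent given $X_0$, as one sees by testing against products of bounded continuous functions. Lower semicontinuity and a supremum over $F$ give
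$$\liminf_{h\to0}\frac{\hat k(h)}h\ge\frac{k(u)}u.$$
Since $\hat k\le k$, it follows that
$$\lim_{h\to0}\frac{\hat k(h)}h=\lim_{h\to0}\frac{k(h)}h=\sup_h\frac{k(h)}h=:\dot K.\tag{12}$$

Taking $Y$ constant proves all but the last equality in Eq. (10). Each term of Eq. (2) is at most $m(t_{i+1}-t_i)$, so $g(t)\le t\dot M_X$. On a grid of spacing $h$ the terms increase to $\hat m(h)$, so $\liminf_{t\to\infty}g(t)/t\ge\hat m(h)/h$. This completes Eq. (10).

(a) The construction of $Q$ commutes with shifts and restrictions, so it defines a stationary Markov law on $\mathbb R$. Concatenating grids shows that $g$ is superadditive. Hence $g(t)\ge\lfloor t/h\rfloor g(h)$, and
$$\limsup_{h\to0}\frac{g(h)}h\le\inf_{t>0}\frac{g(t)}t.$$
The infimum is zero, because $\varepsilon(\pi)=\sum_ig(t_{i+1}-t_i)$ tends to zero under refinement. Thus $g(h)=o(h)$, and $\varepsilon(\pi)\to0$ whenever the mesh does.

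(b) Let $\alpha$ and $\beta$ be densities of $(X_0,X_h)$ under $P$ and $Q$ with respect to a common measure. Then
$$H^2:=\int(\sqrt\alpha-\sqrt\beta)^2\le g(h)=o(h).$$
It follows that $Q$ is continuous in probability, and so $(q_h)$ is strongly continuous on $L^1(\nu)$.

Let $f$ be bounded with $\|p_hf-f\|_1=O(h)$, and put $\delta f=f(X_h)-f(X_0)$. Stationarity gives
$$\int(\delta f)^2\alpha=2\int f\,(f-p_hf)\,d\nu=O(h).$$
Now use $|\alpha-\beta|\le2\sqrt\alpha\,|\sqrt\alpha-\sqrt\beta|+(\sqrt\alpha-\sqrt\beta)^2$ and the Cauchy–Schwarz inequality:
$$\|p_hf-q_hf\|_1\le\int|\delta f|\,|\alpha-\beta|\le O(\sqrt h)\,H+2\|f\|_\infty H^2=o(h).$$
The same argument applies with $p_h$ and $q_h$ exchanged. So $L$ is the generator restricted to the bounded functions in its domain. These functions are dense and invariant under $(q_h)$, and hence form a core. ∎

### B. Pathwise memory utilisation and transfer entropy

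Let
$$T(h)=I(X_h;Y_{(-\infty,0]}\mid X_{(-\infty,0]}),$$
and let $\hat T(h)$ be the same quantity with both histories sampled on $h\mathbb Z$. Then $k=m+T$ and $\hat k=\hat m+\hat T$. If $\dot M_X<\infty$, Eq. (12) shows that $T(h)/h$ and $\hat T(h)/h$ both tend to $\dot T_{Y\to X}:=\dot K-\dot M_X$.

References [3,4] attach values to single realisations, which requires more than convergence of means. Cooper and Edgar [20] study the discrete time limit on the assumption that the relevant path measures exist. Here the convergence of the pathwise values is a conclusion.

Fix $t>0$, put $h=t/n$, and write $x_i=X_{ih}$ and $y_i=Y_{ih}$. Define
$$\mathcal M_n=\sum_{i=0}^{n-1}\ln\frac{p(x_{i+1}\mid x_{\le i})}{p(x_{i+1}\mid x_i)},\qquad
\mathcal T_n=\sum_{i=0}^{n-1}\ln\frac{p(x_{i+1}\mid x_{\le i},y_{\le i})}{p(x_{i+1}\mid x_{\le i})},$$
where each ratio is a Radon–Nikodym derivative of conditional laws. Let $\tilde P$ be the law on $(-\infty,t]$ that follows $P$ up to time $0$ and then continues from $X_0$ according to $Q$.

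**Theorem 3.** *Let $(X,Y)$ be stationary and continuous in probability, with $\dot M_X<\infty$. Then $\mathcal M_n\to\ln(dP/d\tilde P)$ in $L^1(P)$, and the limit has mean $t\dot M_X$. If also $\dot T_{Y\to X}<\infty$, then $\mathcal T_n$ converges in $L^1(P)$ to a random variable with mean $t\dot T_{Y\to X}$.*

The proof is in Appendix A2.

### C. Slowly divergent memory

Finiteness of the rate means that $m(h)=O(h)$. No weaker bound on $m$ gives these conclusions.

**Theorem 4.** *Let $\omega(h)\to\infty$ as $h\to0$. There is a stationary ergodic pair $(X,Y)$, continuous in probability and with $m(h)\le h\,\omega(h)$ for small $h$, such that:*

*(a) the laws of $(X_0,X_{1/2})$ under $P^\pi$ do not converge weakly along the dyadic grids of $[0,1/2]$;*

*(b) $T(h)=0$ for every $h$, yet $\limsup_{h\to0}\hat T(h)/h=\infty$.*

The construction is in Appendix B.

## VI. Relation to the elusive information

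Reference [4] formally expresses the elusive information [21],
$$\sigma_X=I(X_{(-\infty,0]};X_{[0,\infty)}\mid X_0),$$
through the rates with history length $s$. These are $\dot M_X^{(s)}=\lim_{h\to0}\mu_h(s)$, where $\mu_h(s)=h^{-1}I(X_h;X_{[-s,0]}\mid X_0)$.

**Corollary 5.** *Let $X$ be stationary and continuous in probability, with $\dot M_X<\infty$. Then $g$ is convex, $\dot M_X^{(s)}=g'(s)$ at every $s>0$ where the derivative exists, and*
$$\sigma_X=\int_0^\infty\big(\dot M_X-\dot M_X^{(s)}\big)\,ds=\lim_{t\to\infty}\Big[t\dot M_X-D(P_{[0,t]}\|Q_{[0,t]})\Big].$$

*Proof.* Equations (5) and (6), with $\pi=\{-s,0,t\}$ and $R=Q$, give
$$I(X_{[-s,0]};X_{[0,t]}\mid X_0)=g(s+t)-g(s)-g(t).\tag{13}$$
The left side is non-decreasing in $s$, and $g$ is monotone, so $g$ is convex. Its slope tends to $\dot M_X$ by Eq. (10). Letting $s\to\infty$ and then $t\to\infty$ proves the formula with $g'$ in place of $\dot M^{(s)}_X$.

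Equation (13) also gives $\limsup_{h\to0}\mu_h(s)\le g'(s+)$. For the lower bound, put $\underline\mu=\liminf_{h\to0}\mu_h(s)$. Apply Eq. (11) with $\mathcal H_i=\sigma(X_{[-v,ih]})$, followed by the lower semicontinuity argument used for Eq. (12). This gives $\mu_u(v)\le\underline\mu$ whenever $u+v\le s$.

Consequently, every grid of $[0,s]$ that contains $s'<s$ satisfies $M(\pi)\le g(s')+(s-s')\underline\mu$. Taking the supremum over such grids and letting $s'\uparrow s$ gives $\underline\mu\ge g'(s-)$. ∎

The relative entropy to the Markov marginal is thus a continuous time counterpart of the block entropy curve. Its initial slope is zero, its final slope is $\dot M_X$, and its asymptote has intercept $-\sigma_X$ when $\sigma_X$ is finite.

## VII. Jump, spiking and Gaussian processes

Throughout this section $X$ is stationary and continuous in probability.

### A. Jump and spiking processes

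On a finite state space every strongly continuous semigroup has a bounded generator. By Theorem 2(b), the condition $\dot M_X<\infty$ alone therefore implies that the rates
$$W^0[y|x]=\lim_{h\to0}h^{-1}P(X_h=y\mid X_0=x),\qquad y\ne x,\quad \nu(x)>0,$$
exist and are finite. The Markov marginal is the chain with these rates, as in Ref. [4].

Consider the Poisson spike train of that paper, with rate $\mu$ and refractory period $\Delta_x>0$. Encode it by a symmetric two-state process that flips at each spike. Its intensity is bounded, so $\dot M_X<\infty$, and $Q$ flips at the constant rate $\mu/(1+\mu\Delta_x)$.

The law $Q$ permits spikes closer together than $\Delta_x$, whereas $P$ does not. By Theorem 1(c), no Markov law is equivalent to $P$ on any interval. The equivalence asked for in the postulates of Ref. [4] must therefore be read as absolute continuity. With that reading, $Q$ has the smallest measure class among the Markov laws that dominate $P$.

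### B. Gaussian processes

Let $X$ be real and Gaussian, not constant in time, with correlation function $c$ and $\dot M_X<\infty$. Each $P^\pi$ is Gaussian, so $Q$ is Gaussian. Being also stationary, Markov and continuous in probability, $Q$ has correlation $e^{-\kappa|t|}$, with $\kappa>0$ because $P\ll Q$.

Correlations multiply along the grid under $P^\pi$, so Theorem 2(a) gives
$$\kappa=\lim_{h\to0}\frac{1-c(h)}h.$$
For the coupled Ornstein–Uhlenbeck model of Ref. [4] this is the effective spring constant used there. Equation (7) shows that the resulting Ornstein–Uhlenbeck process is optimal among all Markov laws, Gaussian or not.

## VIII. Discussion and conclusions

Active memory utilisation can be defined without first supplying a Markov model. When it is finite, it produces the model. The result is the limit of repeated forgetting and the unique closest Markov law, and it preserves the mean of every non-negative additive functional.

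The hypothesis holds for any finite entropy change of measure of any Markov process on a Polish space, including conditioning on an event of positive probability. It therefore covers references, such as diffusions on fractals or infinite particle systems, to which finite-dimensional Itô calculus does not apply.

Two restrictions should be kept in mind. Without stationarity we obtain convergence under refinement, and do not claim it for every sequence of grids with vanishing mesh. Also, finite memory is necessary for a Markov marginal at finite relative entropy, but not for the existence of a weak limit, as Sec. III B shows.

## Appendix A: Derivations

Let $\psi(v)=e^{-v}-1+v$, and write $v^\pm$ for the positive and negative parts of $v$. Taylor's theorem gives $\psi(v)\ge\frac12v^2e^{-v^+}$. Hence, for $0<\theta\le1$,
$$e^{\theta v}-1-\theta v\le\tfrac12\theta^2v^2e^{v^+}\le\theta^2e^{2v^+}\psi(v).\tag{A1}$$

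We also need a form of an inequality of Pinsker and Barron [15,18]:
$$\mathbb Ee^{-V}\le1,\quad\mathbb EV\le\delta\quad\Longrightarrow\quad\mathbb EV\ge0,\quad\mathbb E|V|\le\delta+\sqrt{8\delta}.\tag{A2}$$
It follows from $\frac12\mathbb E(V^-)^2\le\mathbb E\psi(V)\le\mathbb EV$.

### 1. The Pythagorean identity

Let $R$ be Markov with $d=D(Q\|R)<\infty$, so that $P\ll Q\ll R$. We must show that $D(P\|R)\le M_J+d$. On any grid, the chain rule gives
$$D(P_a\|R_a)+\sum_iD(q_i\|r_i)\le d.\tag{A3}$$

*Step 1: a reference with bounded likelihood ratios.* For $0<\eta<1$, let $R^{\eta,\pi}$ be the chain on $\pi$ with initial law $R_a$ and kernels
$$r_i^\eta=(1-\eta)r_i+\eta q_i.$$
The function $w_i=\ln(dq_i/dr_i^\eta)$ is at most $\ln(1/\eta)$. Since $\mathbb E_Qe^{-w_i}\le1$, convexity of $D$ gives
$$\mathbb E_Q\psi(w_i)\le\mathbb E_Qw_i\le D(q_i\|r_i).$$

Apply Eq. (1) to $F=\theta w_i$ with $\theta=\eta^3$, and use Eq. (A1). The result is
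$$\mathbb E_Pw_i\le\eta^{-3}D(p_i\|q_i)+(1+\eta)D(q_i\|r_i).$$
Now $D(p_i\|r_i^\eta)=D(p_i\|q_i)+\mathbb E_Pw_i$. Equations (3), (9) and (A3) therefore yield
$$D(P_\pi\|R^{\eta,\pi})\le M_J+(1+\eta^{-3})\,\varepsilon(\pi)+(1+\eta)\,d.\tag{A4}$$

*Step 2: the change of reference is small uniformly in the grid.* Let $v_i=\ln(dq_i/dr_i)$, evaluated at $(X_{t_i},X_{t_{i+1}})$. It is finite $Q$-almost surely. Put
$$V=\sum_iv_i,\qquad\Psi=\sum_i\psi(v_i).$$
We have $\mathbb E_Qe^{-v_i}\le1$ and $\mathbb E_Qe^{-V}\le1$. With Eq. (A3) this gives $\mathbb E_Q\Psi\le d$ and $\mathbb E_QV^+\le d+1$.

Each $v_i$ is at most $\Psi+1$. Equation (A1) with $\theta=1$ therefore gives
$$\sum_i(e^{v_i}-1)\le V^++e^{2\Psi+2}\Psi=:B_\pi.$$
The family $(B_\pi)$ is bounded in $Q$-probability. Since $P\ll Q$, it is also bounded in $P$-probability.

Write $U_\pi=\ln(dP_\pi/dR_\pi)$ and $U_{\eta,\pi}=\ln(dP_\pi/dR^{\eta,\pi})$. Then, $P$-almost surely,
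$$U_\pi-U_{\eta,\pi}=\sum_i\ln\big(1+\eta(e^{v_i}-1)\big)\le\eta B_\pi.\tag{A5}$$

*Step 3: the limit.* Take $\eta_j\to0$. Choose grids $\pi_j$ so fine that $\varepsilon(\pi_j)\le\eta_j^4$ and $U_{\pi_j}\to U=\ln(dP/dR)$ in $P$-probability. By Eq. (A5), along a subsequence, $\liminf_jU_{\eta_j,\pi_j}\ge U$ almost surely.

The negative parts of $U_{\eta_j,\pi_j}$ are uniformly integrable, because $\mathbb E_Pe^{-U_{\eta,\pi}}\le1$. Fatou's lemma and Eq. (A4) give
$$D(P\|R)=\mathbb E_PU\le M_J+d.\qquad∎$$

### 2. Convergence of the pathwise quantities

Assume $\dot K<\infty$. A *scheme* $S$ consists of a grid $\pi$ of $[0,t]$ and increasing $\sigma$-fields
$$\sigma(X_{t_i})\subseteq\mathcal H_i\subseteq\mathcal G_{t_i},\qquad\mathcal G_s:=\sigma(Z_{(-\infty,s]}).$$
Call it *complete* if $\mathcal H_i=\mathcal G_{t_i}$ for all $i$.

Let $\ell_i(x)$ be a jointly measurable density of $P(X_{t_{i+1}}\in dx\mid\mathcal H_i)$ with respect to $q_i(X_{t_i},dx)$, and put
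$$\Lambda_S=\sum_i\ln\ell_i(X_{t_{i+1}}).$$
These densities exist because the corresponding mean relative entropies have the finite sum
$$\mathbb E\Lambda_S=\sum_i\big[I(X_{t_{i+1}};\mathcal H_i\mid X_{t_i})+D(p_i\|q_i)\big]\le t\dot K+\varepsilon(\pi).\tag{A6}$$

Let $S'$ be a complete scheme whose grid contains that of $S$. We claim that
$$\mathbb E\,e^{\Lambda_S-\Lambda_{S'}}\le1.\tag{A7}$$
For a step $[s,s']$ of $S'$ with density $\ell'$, and any $\mathcal G_s$-measurable random function $F\ge0$,
$$\mathbb E\left[\frac{F(X_{s'})}{\ell'(X_{s'})}\,\middle|\,\mathcal G_s\right]\le\int F(x)\,q_{s'-s}(X_s,dx).$$
Start with $F=\ell_i$ and apply this backwards through the steps of $S'$ in the cell $J_i$. The variable $X_{t_i}$ has law $\nu$, so the Chapman–Kolmogorov equation for $Q$ applies. The factor contributed by this cell therefore has conditional mean, given $\mathcal G_{t_i}$, at most $\int\ell_i(x)\,q_i(X_{t_i},dx)=1$. Taking the cells from last to first proves Eq. (A7).

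By Eqs. (A2) and (A7), the means of complete schemes increase under refinement. Their limit is $t\dot K$, by Eqs. (12) and (A6). Equation (A2) then shows that complete schemes converge in $L^1$ to some $\Lambda$, and that every scheme satisfies
$$\mathbb E|\Lambda_S-\Lambda|\le\delta+\sqrt{8\delta},\qquad\delta=t\dot K-\mathbb E\Lambda_S\ge0.\tag{A8}$$

Let $\Lambda_n^Z$ correspond to the uniform grid $\pi_n$ with sampled histories of $Z$. For this scheme $\delta\le t\dot K-n\hat k(t/n)\to0$, so $\Lambda_n^Z$ converges in $L^1$. Taking $Y$ constant gives the same for $\Lambda_n^X$, assuming only $\dot M_X<\infty$. Since $\mathcal T_n=\Lambda_n^Z-\Lambda_n^X$, the assertion about transfer entropy follows.

For the memory, $\mathcal M_n=\Lambda_n^X-W_n$, where
$$W_n=\ln\frac{dP^{\pi_n}_{\pi_n}}{dQ_{\pi_n}},\qquad\mathbb EW_n=\sum_iD(p_i\|q_i)\ge0.$$
By Theorem 2(a), $e^{W_n}\to1$ in $L^1(Q)$, so $W_n\to0$ in $P$-probability. The variable $G=\ln(dP_{[0,t]}/dQ_{[0,t]})$ is $P$-integrable, and $\mathbb Ee^{W_n-G}\le1$. Hence the $W_n^+$ are uniformly integrable, and
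$$\mathbb E|W_n|\le2\,\mathbb EW_n^+\to0.$$

It remains to identify the limit. For a finite set $F\subset(-\infty,0]$, the scheme with $\mathcal H_i=\sigma(X_F,X_{t_0},\dots,X_{t_i})$ has
$$\Lambda_S=\ln\frac{dP_{F\cup\pi}}{d\tilde P_{F\cup\pi}}.$$
Its mean increases with $F\cup\pi$. The supremum of these means is at most $t\dot M_X$ by Eq. (A8), and at least $n\hat m(t/n)$ for every $n$. Thus $D(P\|\tilde P)=t\dot M_X$. These $\Lambda_S$ converge to $\ln(dP/d\tilde P)$ in probability, and to $\Lambda$ by Eq. (A8). This proves Theorem 3. ∎

## Appendix B: A process with slowly divergent memory

### 1. Construction

Let $G_1,G_2$ be independent standard Gaussians, and put
$$\theta_j=\sum_{l=2}^j\frac1l,\qquad\gamma_j=G_1\cos\theta_j+G_2\sin\theta_j\qquad(j\ge1).$$
Let $\xi_j$ be the conditional mean of $\gamma_j$ given a partition of its range into finitely many intervals, so fine that $\|\xi_j-\gamma_j\|_2\le2^{-j}/10$. The entropies $H_j=H(\xi_j)$ are finite. They tend to infinity, since the law of $\xi_j$ tends to a Gaussian.

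Choose negative powers of two $1/8\ge\tau_2>\tau_3>\cdots$, decreasing so fast that for every $k\ge2$
$$\sum_{j>k}\tau_j(1+H_j)\le\frac{\tau_k}k,\qquad\omega(h)\ge1+H_1+\sum_{j\le k+1}H_j\quad\text{for }h\le\tau_k.\tag{B1}$$
Put $\tau_1=\frac12-\sum_{j\ge2}\tau_j$, which is at least $\frac14$.

Divide a cycle $[0,1)$ into pieces. Piece $0$ is $[0,\frac12]$ and displays $\xi_1$. The interval $(\frac12,1)$ is filled by half-open pieces in the time order $\dots,3,2,1$, where piece $j$ has length $\tau_j$ and displays $\xi_j$.

Concatenate independent cycles and apply a uniform random shift. Let $X_t$ consist of the phase in $\mathbb R/\mathbb Z$ and the displayed value. Let $Y_t$ be the current $(G_1,G_2)$ when the phase is in $(\frac12,1)$, and zero otherwise. The pair is stationary, ergodic and continuous in probability.

Given $X_0$, the value $X_h$ is uncertain only if time $h$ lies within the first $h$ of a piece. Therefore
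$$m(h)\le H(X_h\mid X_0)\le hH_1+\sum_{j\ge1}\min(h,\tau_j)H_j.$$
For $\tau_{k+1}<h\le\tau_k$ with $k\ge2$, Eq. (B1) bounds this by $h\,\omega(h)$.

From now on take $h=\tau_k$. A lattice of spacing $h$ meets each of the pieces $0,k,k-1,\dots,1$. Call its offset *good* if it meets no other piece. By Eq. (B1) the offset is good with probability at least $1-1/k$.

### 2. The Markov marginal

Suppose the initial phase lies in $[\frac14,\frac12)$, so that time $\frac12$ falls in piece $1$. Write $\Pi_j=\mathbb E[\,\cdot\mid\xi_j]$. For a good offset, the mean product of the initial and final displayed values under $P^\pi$ is
$$b_k=\mathbb E[\xi_1\,\Pi_k\Pi_{k-1}\cdots\Pi_2\xi_1].$$
Since $\Pi_j\gamma_{j-1}=\cos(1/j)\,\xi_j$, induction gives
$$\|\Pi_k\cdots\Pi_2\xi_1-c_k\gamma_k\|_2\le\frac1{10},\qquad c_k=\prod_{j=2}^k\cos\frac1j\ge1-\frac12\sum_{j\ge2}\frac1{j^2}>\frac23.$$
Hence $|b_k-c_k\cos\theta_k|\le3/20$. The sequence $\cos\theta_k$ accumulates at both $1$ and $-1$. So $b_k$ is infinitely often above $\frac12$ and infinitely often below $-\frac12$.

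The variable $\xi_1$ is bounded, so the other offsets contribute $O(1/k)$. Multiply the product of the two values by a non-zero continuous function $\phi\ge0$ of the initial phase, supported in $(\frac14,\frac12)$. This gives a bounded continuous test function whose mean does not converge, and proves Theorem 4(a).

### 3. The transfer entropy

Once the phase has passed $\frac12$, the complete history of $X$ contains $\xi_j$ for all large $j$. These determine $(G_1,G_2)$, because $\xi_j-\gamma_j\to0$ almost surely and the angles $\theta_j$ accumulate in every direction. Thus the history of $Y$ is a function of the history of $X$, and $T(h)=0$ for every $h$.

For $h=\tau_k$, the quantity $\hat T(h)/h$ is the sampled transfer entropy summed over one cycle and averaged over the offset. For a good offset, the step into piece $j$, with $1\le j<k$, contributes $H(\xi_j\mid\xi_1,\xi_k,\dots,\xi_{j+1})$. This is because the source determines $\xi_j$ and earlier cycles are independent of the current one.

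With $j=\lfloor k/2\rfloor$, these contributions sum to
$$H(\xi_{k-1},\dots,\xi_1\mid\xi_1,\xi_k)\ge H_j-H_1-I(\gamma_j;\gamma_k).$$
Here $I(\gamma_j;\gamma_k)=-\ln|\sin(\theta_k-\theta_j)|$ stays bounded, since $\theta_k-\theta_j\to\ln2$. As $H_j\to\infty$, we obtain $\hat T(\tau_k)/\tau_k\to\infty$. This proves Theorem 4(b). ∎
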